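# The Jordan Regions that Admit a Lossless Finite-Horizon S-Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a repeated stable dynamic uncertainty whose Nyquist plot lies in a compact Jordan region that is symmetric about the real axis. We prove that its static finite-horizon integral quadratic constraints can be described exactly by linear matrix inequalities (LMIs), for every number of repetitions, if and only if the conformal map from the unit disk onto the region is rational. Otherwise, from four repetitions on, these constraints do not even form a semialgebraic set, and adding filters and terminal costs does not remove the obstruction. The same condition decides whether the optimal cost of gain-scheduled estimation is semialgebraic in the plant data. Among the compact LMI regions with nonempty interior, only disks satisfy it. For the others, LMIs of size $O(\log^2(1/\varepsilon))$ per repetition are exact up to a dilation of the region by $1+\varepsilon$, while no fixed size works for all $\varepsilon$ with four or more repetitions.

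## 1. Introduction

An S-procedure generates quadratic inequalities that are valid for an uncertain object, and it is called lossless if it generates all of them. Losslessness is what turns a sufficient LMI test into an exact one. It underlies the classical S-lemma (Pólik and Terlaky, 2007), the KYP lemma (Rantzer, 1996) and its finite-frequency versions (Iwasaki et al., 2000; Iwasaki and Hara, 2005).

For dynamic uncertainties, the inequalities in question are integral quadratic constraints (IQCs) (Megretski and Rantzer, 1997). Dissipativity proofs for transient bounds, or for time-varying and hybrid systems, use them on finite horizons, possibly with a terminal cost (Seiler, 2015; Scherer and Veenman, 2018; Scherer, 2021). Holicki and Scherer (2022) gave a time-domain construction of such IQCs for a repeated uncertainty with Nyquist plot in a disk, where it leads to exact tests. They extended it to intersections of disks and to LMI regions, where they obtained sufficient conditions. This leaves open whether their construction, or any better one, is lossless beyond disks.

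We answer this question for compact Jordan regions that are symmetric about the real axis. An exact LMI description of all static finite-horizon IQCs, for all block sizes, exists precisely if the Riemann map from the disk onto the region is rational. The interiors of these regions are known as quadrature domains (Aharonov and Shapiro, 1976). No polygon, lens or noncircular ellipse is among them. The obstruction is independent of multiplier theory, since it already appears in the optimal cost of a small gain-scheduled estimation problem. It therefore also limits exact extensions of the LMI synthesis results for norm-bounded scheduling blocks (Packard, 1994; Scherer and Köse, 2012).

Results on spectral sets quantify what is lost by *particular* operator inequalities describing a region (Badea et al., 2009; Baran et al., 2026; Lorist and Schwenninger, 2026). Our result concerns all finite descriptions at once. It also differs from the obstructions of Scheiderer (2018), whose convex sets are semialgebraic. Conformal maps have long been used in robust control (Khargonekar and Tannenbaum, 1985), and Blondel and Gevers (1993) used transcendence to exclude rational tests for simultaneous stabilization. Here, transcendence of the Riemann map settles only the easy cases. The main difficulty lies in regions such as a half-disk, whose Riemann map is algebraic but not rational. We treat these by a monodromy argument.

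*Outline.* Section 2 formulates the problem and relates it to gain-scheduled estimation. Section 3 contains the classification. Section 4 treats terminal costs, approximations and phase constraints. An example and concluding remarks follow in Sections 5 and 6. The longer proofs are in the appendix.

*Notation.* We write $\mathbb D$ for the open unit disk, $\mathbb T$ for its boundary and $\mathbb S^n$ for the real symmetric $n\times n$ matrices. The spaces $\mathrm{RH}_\infty$ and $L_{2e}^k$ consist of the stable proper real rational matrices and of the locally square integrable signals in $\mathbb R^k$. The symbol $\bullet$ stands for a factor determined by symmetry. For $M=(M_0\ M_1)$ with two blocks of $k$ columns and for $K\in\mathbb S^{2k}$, we set
$$
M[v]:=M_0+vM_1,\qquad K[v,v']:=\begin{pmatrix}I\\ vI\end{pmatrix}^{*}K\begin{pmatrix}I\\ v'I\end{pmatrix}.
$$
A function $u$ is *algebraic* if $p(x,u(x))\equiv0$ for a nonzero polynomial $p$. For holomorphic functions $x$ is the complex variable, and otherwise it comprises the real variables. We use the following facts (Bochnak et al., 1998). First-order definitions preserve semialgebraicity (Tarski–Seidenberg). Semialgebraic functions are algebraic. The real-analytic algebraic functions on a connected open set form an algebra.

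## 2. Preliminaries

Throughout, a *region* $\mathbf V$ is the closure of a bounded Jordan domain $\Omega\subset\mathbb C$ that is symmetric about the real axis and contains $0$. The last property can always be achieved by a real shift. An *LMI region* is a region of the form
$$
\mathbf V=\{v\in\mathbb C:\ Q+vS+\bar vS^T+|v|^2R\succeq0\}\tag{1}
$$
with real matrices $Q=Q^T$, $S$ and $R=R^T\preceq0$.

Let $f:\mathbb D\to\Omega$ be the conformal map with $f(0)=0$ and $f'(0)>0$, and let $\varphi:=f^{-1}$. The map $f$ has real Taylor coefficients and extends to a homeomorphism $\overline{\mathbb D}\to\mathbf V$. We call $\mathbf V$ *rational of degree $n$* if $f$ is a rational function of degree $n$.

The uncertainties are $\delta I_k$, where $\delta$ belongs to
$$
\mathbf\Delta(\mathbf V):=\{\delta\in\mathrm{RH}_\infty^{1\times1}:\ \delta(i\omega)\in\mathbf V\text{ for all }\omega\in\mathbb R\cup\{\infty\}\}.
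$$
For a stable filter $\Psi$ given by
$$
\dot\xi=A_\Psi\xi+B_\Psi u,\qquad y=C_\Psi\xi+D_\Psi u,\qquad \xi(0)=0,
$$
we use the following notion of Scherer and Veenman (2018).

**Definition 1.** A pair $(P,Z)$ of symmetric matrices is a *valid finite-horizon IQC with terminal cost* if
$$
\int_0^Ty(t)^TPy(t)\,dt+\xi(T)^TZ\xi(T)\ge0\tag{2}
$$
for all $T\ge0$ and all inputs $u=\binom{z}{\delta z}$ with $z\in L_{2e}^k$ and $\delta\in\mathbf\Delta(\mathbf V)$.

The basic object is the convex cone of static constraints,
$$
\mathbf K_k(\mathbf V):=\Big\{K\in\mathbb S^{2k}:\ \int_0^T(\bullet)^TK\binom{z}{\delta z}dt\ge0\ \text{ for all }T,\ z,\ \delta\Big\}.
$$
The dynamic S-procedure of Holicki and Scherer (2022) obtains (2) by applying an element of such a cone to filtered signals; see Section 4.1. The block size then grows with the order of the filter, so all $k$ are relevant even for a nonrepeated uncertainty.

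A set has an *LMI representation* if it equals $\{K:\ L(K,\nu)\succeq0\text{ for some }\nu\}$ for an affine symmetric-valued map $L$. The dimension of $L$ is the *size* of the representation. Such sets are semialgebraic, also if strict inequalities are admitted.

**Definition 2.** The region $\mathbf V$ *admits a lossless finite-horizon S-procedure* if $\mathbf K_k(\mathbf V)$ has an LMI representation for every $k$.

The next lemma translates membership in the cone into function theory. It combines the Pick matrix test for half-line dissipativity (cf. Willems and Trentelman, 1998) with a theorem of Leech (2014).

**Lemma 3.** *For $K=G^TG-E^TE\in\mathbb S^{2k}$, the following are equivalent.*

*(i) $K\in\mathbf K_k(\mathbf V)$.*

*(ii) The kernel $K[f(\zeta),f(\eta)]/(1-\bar\zeta\eta)$ is positive semidefinite on $\mathbb D\times\mathbb D$.*

*(iii) There is a holomorphic matrix function $W$ with $\|W(v)\|\le1$ and $E[v]=W(v)G[v]$ on $\Omega$.*

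The familiar multiplier classes provide an inner and an outer bound. Define
$$
\mathbf K_k^{+}:=\{K:\ K[v,v]\succeq0\text{ on }\mathbf V\},\qquad
\mathbf K_k^{-}:=\{K:\ K\succeq K'\text{ for some }K'\in\mathbf K_k^{+}\text{ with }K'_{22}\preceq0\}.
$$
Then
$$
\mathbf K_k^{-}\subset\mathbf K_k(\mathbf V)\subset\mathbf K_k^{+}.\tag{3}
$$
For the first inclusion, set $z=0$ after time $T$. The integral for $K'$ over $[0,\infty)$ is nonnegative by Parseval's theorem, and its part over $[T,\infty)$ is nonpositive. The second inclusion follows from Lemma 3(ii). The static multipliers of Holicki and Scherer (2022) for LMI regions all belong to $\mathbf K_k^-$.

The cone $\mathbf K_k(\mathbf V)$ also governs a synthesis problem. Given real matrices $E$ and $F$ with $2k$ columns, we wish to estimate the signal $E[\delta]d$ from the measurement $F[\delta]d$. The estimator is gain-scheduled, which means that it may contain any number of copies of $\delta$. The optimal cost is
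$$
\gamma_{\mathbf V}(E,F):=\inf_{N,\ C_0,\dots,C_N\in\mathrm{RH}_\infty}\ \sup_{\delta\in\mathbf\Delta(\mathbf V)}\Big\|E[\delta]-\sum_{j=0}^NC_j\delta^jF[\delta]\Big\|_\infty .
$$

**Lemma 4.** *We have*
$$
\gamma_{\mathbf V}(E,F)=\inf_C\ \sup_{v\in\Omega}\|E[v]-C(v)F[v]\|,\tag{4}
$$
*where $C$ may range either over the real polynomial matrices or over the bounded holomorphic ones. Moreover,*
$$
\gamma_{\mathbf V}(E,F)=\inf\{\gamma>0:\ \gamma^2\operatorname{diag}(I_k,0)+\tau F^TF-E^TE\in\mathbf K_k(\mathbf V)\text{ for some }\tau\ge0\}.\tag{5}
$$

## 3. Main Result

Suppose first that $f$ is rational. Then $f(\delta_0)$ belongs to $\mathbf\Delta(\mathbf V)$ for every stable contraction $\delta_0$, and it is a linear fractional function of $\delta_0$. This suggests applying the S-procedure for the disk to the copies of $\delta_0$. Our main result shows that this is lossless, and that there is no lossless procedure for any other region.

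**Theorem 5.** *For a region $\mathbf V$, the following statements are equivalent.*

*(a) $\mathbf V$ is rational.*

*(b) $\mathbf V$ admits a lossless finite-horizon S-procedure.*

*(c) $\mathbf K_k(\mathbf V)$ is semialgebraic for some $k\ge4$.*

*(d) $\gamma_{\mathbf V}$ is a semialgebraic function of $(E,F)\in\mathbb R^{2\times8}\times\mathbb R^{4\times8}$.*

*If they hold, let $f(\zeta)=\zeta C_f(I-\zeta A_f)^{-1}B_f$ be a minimal real realization, of order $n$. Then $K\in\mathbf K_k(\mathbf V)$ if and only if some $Y\in\mathbb S^{nk}$ satisfies $Y\succeq0$ and*
$$
(\bullet)^T\begin{pmatrix}Y&0\\0&-Y\end{pmatrix}\begin{pmatrix}I&0\\A_f\otimes I_k&B_f\otimes I_k\end{pmatrix}
+(\bullet)^TK\begin{pmatrix}0&I_k\\C_f\otimes I_k&0\end{pmatrix}\succeq0.\tag{6}
$$

For the unit disk, (6) reduces to $K\succeq\operatorname{diag}(Y,-Y)$, which gives the usual scalings. If $\mathbf V$ is not rational, the failure of (c) and (d) excludes more than LMIs. It rules out every finite system of polynomial equations and inequalities with auxiliary variables, including bilinear matrix inequalities, rank constraints and algebraic Riccati equations.

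The substance of the theorem is the implication (d)$\Rightarrow$(a). We derive it from two families of estimation problems. They have complex data, for which we define $\gamma_{\mathbf V}$ by (4) with holomorphic $C$. For $a,\lambda\in\mathbb C$ and $t>0$, let $\gamma_1(a)$ be the optimal cost for
$$
E[v]=(0\ \ 1),\qquad F[v]=\begin{pmatrix}v&-v\\0&v-a\end{pmatrix},\tag{7}
$$
and let $\Gamma_\lambda(a,t)$ be the squared optimal cost for
$$
E[v]=\big(\sqrt t\,(v-\lambda)\ \ \ 1\big),\qquad F[v]=(0\ \ \ v-a).\tag{8}
$$
Let $\mu_a$ denote the harmonic measure of $\Omega$ at $a$. Then
$$
U_{pq}(a):=\int_{\partial\Omega}v^p\bar v^q\,d\mu_a(v)
$$
solves the Dirichlet problem with boundary data $v^p\bar v^q$.

**Lemma 6.** *For $a\in\Omega$ and $t\max_{v\in\mathbf V}|v-\lambda|^2<1$, we have*
$$
\gamma_1(a)^{-2}=1+|\varphi(a)|^2,\qquad
\int_{\partial\Omega}\log\big(\Gamma_\lambda(a,t)-t|v-\lambda|^2\big)\,d\mu_a(v)=0.\tag{9}
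$$
*If $\gamma_1$ and each $\Gamma_\lambda$ are algebraic, then so are $f$ and all $U_{pq}$.*

Thus the first family determines the Riemann map, and the second determines the solutions of Dirichlet problems. The decisive step is that these are simultaneously algebraic only for rational regions.

**Theorem 7.** *Let $\mathbf V$ be a region for which $f$ and all $U_{pq}$ with $p,q\ge0$ are algebraic. Then $f$ is rational.*

Neither hypothesis can be dropped. For an ellipse all $U_{pq}$ are polynomials, and for the lens in Section 5 the map $f$ is algebraic. Algebraicity in the Dirichlet problem and its relation to quadrature domains were studied by Ebenfelt (1992) and Bell et al. (2007). Pakovich et al. (2004) analyzed Cauchy integrals of algebraic functions by monodromy. Our proof in the appendix is direct, uses only polynomial data and assumes no smoothness of the boundary.

**Proof of Theorem 5.** The description (6) is verified in the appendix and gives (a)$\Rightarrow$(b). The implication (b)$\Rightarrow$(c) follows from the Tarski–Seidenberg theorem. So does (c)$\Rightarrow$(d), by (5) and because appending zero columns to $E[v]$ and $F[v]$ does not change the cost.

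Assume (d). Replace each coefficient $M$ of the complex pencils in (7) and (8) by
$$
\begin{pmatrix}\operatorname{Re}M&-\operatorname{Im}M\\ \operatorname{Im}M&\operatorname{Re}M\end{pmatrix},
$$
and append zero rows to $F$ if needed. This gives real data of the dimensions in (d). Unitary transformations that do not depend on $M$ turn these coefficients into $\operatorname{diag}(M,\bar M)$. For block diagonal data, the off-diagonal blocks of $C$ in (4) can be discarded. The two remaining problems have equal costs because $\Omega$ is symmetric. Hence the cost is unchanged, and $\gamma_1$ and $\Gamma_\lambda$ are semialgebraic. Lemma 6 and Theorem 7 give (a). ∎

For LMI regions the classification takes a simple form.

**Corollary 8.** *An LMI region (1) admits a lossless finite-horizon S-procedure if and only if it is a disk. For every other LMI region and all $k\ge4$, both inclusions in (3) are strict.*

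Some lower bound on $k$ is needed in these results, since Lemma 3(iii) gives $\mathbf K_1(\mathbf V)=\mathbf K_1^+$. We do not settle the cases $k=2$ and $k=3$.

## 4. Variations

### 4.1 Dynamic Multipliers and Terminal Costs

One might hope that the additional freedom in (2) removes the obstruction. The next result shows that it does not, and it explains how (6) generates dynamic multipliers.

For $\Psi=\operatorname{diag}(\psi,\psi)$ with $\psi$ of order $n_\psi$, partition $\xi$ and $u$ accordingly, and put $\tilde y_i:=\binom{\xi_i}{u_i}$. Let $\mathcal K(P,Z)$ be the symmetric matrix, linear in $(P,Z)$, defined by
$$
y^TPy+2\xi^TZ(A_\Psi\xi+B_\Psi u)=(\bullet)^T\mathcal K(P,Z)\binom{\tilde y_1}{\tilde y_2}.\tag{10}
$$

**Theorem 9.** *Let $\mathbf V$ be a region and $\Psi$ a stable filter with $2k$ inputs.*

*(a) Every valid pair $(P,Z)$ satisfies $D_\Psi^TPD_\Psi\in\mathbf K_k(\mathbf V)$.*

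*(b) Suppose that $u=Jy$ for a constant matrix $J$, so that the static multipliers are included. If $\mathbf V$ is not rational and $k\ge4$, then neither the set of valid pairs nor its projection onto $P$ is semialgebraic.*

*(c) If $\Psi=\operatorname{diag}(\psi,\psi)$ and $\mathcal K(P,Z)\in\mathbf K_{n_\psi+k}(\mathbf V)$, then $(P,Z)$ is valid. For rational $\mathbf V$ this is an LMI constraint.*

**Proof.** (a) Fix $\delta$, $z$ and $T$, and let $u=\binom z{\delta z}$. Apply (2) to the uncertainty $\delta(\varepsilon s)$, the signal $z(t/\varepsilon)$ and the horizon $\varepsilon T$. The filter input is $u(t/\varepsilon)$, so $\xi=O(\varepsilon)$ on this horizon. Division by $\varepsilon$ gives
$$
\int_0^Tu^TD_\Psi^TPD_\Psi u\,dt+O(\varepsilon)\ge0 .
$$

(b) The pair $(J^TKJ,0)$ is valid for every $K\in\mathbf K_k(\mathbf V)$. By (a), this cone is therefore a linear image of both sets. Now apply Theorem 5.

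(c) Since the scalar system $\delta$ commutes with the filter, we have $\tilde y_2=\delta\tilde y_1$. It remains to integrate (10). ∎

The commutation argument in (c) is that of Holicki and Scherer (2022). We do not claim that (c) produces all valid pairs for a fixed dynamic filter.

### 4.2 Approximate S-Procedures for LMI Regions

Although exactness is impossible beyond disks, high accuracy requires only small LMIs.

**Theorem 10.** *Let $\mathbf V$ be an LMI region.*

*(a) There is a constant $c$, depending only on $\mathbf V$, with the following property. For all $k$ and $0<\varepsilon\le1/2$, some set $\mathbf L_\varepsilon$ with an LMI representation of size at most $c\,k\log^2(1/\varepsilon)$ satisfies*
$$
\mathbf K_k((1+\varepsilon)\mathbf V)\subset\mathbf L_\varepsilon\subset\mathbf K_k(\mathbf V).\tag{11}
$$

*(b) If $\mathbf V$ is not a disk and $k\ge4$, then the sizes of LMI representations of any sets satisfying (11) tend to infinity as $\varepsilon\to0$.*

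For (a), we apply (6) to a rational region between $\mathbf V$ and $(1+\varepsilon)\mathbf V$. Its construction clusters poles at the corners, an idea that goes back to Newman (1964); see Gopal and Trefethen (2019) for conformal maps. Using $\mathbf L_\varepsilon$ in (5) gives a semidefinite program in $\gamma^2$ whose optimal $\gamma$ lies between $\gamma_{\mathbf V}$ and $\gamma_{(1+\varepsilon)\mathbf V}$.

### 4.3 Phase Constraints

Consider the unbounded sector $\{v:|\arg v|\le\theta\}\cup\{0\}$ with $0<\theta<\pi/2$. The change of signals $(z,w)\mapsto(z+w,z-w)$ replaces $\delta$ by $(1-\delta)/(1+\delta)$ and the sector by a lens. Every uncertainty with Nyquist plot in the interior of the lens arises in this way, and only these are used in the proof of (i)$\Rightarrow$(ii) in Lemma 3. Hence the cones for the sector and the lens are congruent. The lens has corners, so it is not rational. Consequently, the static finite-horizon IQCs for this phase constraint have no LMI representation if $k\ge4$.

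## 5. Example

Let us estimate $\sqrt t\,\delta d_1+d_2$ from $\delta d_2$ for small $t>0$. This is problem (8) with $a=\lambda=0$. By (9), the squared optimal cost $\Gamma$ is determined by
$$
\int_0^{2\pi}\log\big(\Gamma-t|f(e^{i\theta})|^2\big)\,d\theta=0 .
$$
For the unit disk, $\Gamma=1+t$.

Next, $f(\zeta)=\zeta+\zeta^2/4$ defines a convex rational region that is not a disk. By Theorem 5, a matrix $K$ is valid exactly if some $Y\succeq0$ satisfies
$$
(\bullet)^TK\binom{u}{x_1+x_2/4}\ \ge\ (\bullet)^TY\binom u{x_1}-(\bullet)^TY\binom{x_1}{x_2}\qquad\text{for all }u,x_1,x_2\in\mathbb R^k .
$$
The squared optimal cost is $\Gamma=(1+t)(1+t/16)$, because this value gives $\Gamma-t|f(\zeta)|^2=|1-t\zeta/4|^2$ on $\mathbb T$.

Finally, take the right-angled lens $\{v:|v|^2+2|\operatorname{Im}v|\le1\}$. It has the form (1) with $Q=-R=I_2$ and $S=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Here $\varphi(v)=2v/(1+v^2)$ is rational, so the first test family reveals no obstruction. However, $f(\zeta)=(1-\sqrt{1-\zeta^2})/\zeta$ is not rational, and there is no lossless procedure. Parametrizing the boundary by $(1+v)/(1-v)=xe^{\pm i\pi/4}$ gives
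$$
U_{11}(0)=\frac4\pi\int_0^\infty\frac{x\,dx}{(x^2+\sqrt2x+1)^2}=\frac4\pi-1,
\qquad
\Gamma=1+\Big(\frac4\pi-1\Big)t+O(t^2).
$$
A transcendental number thus appears in the optimal cost, although the region has integer data and an algebraic Riemann map.

## 6. Conclusion

Among symmetric compact Jordan regions, the rational ones are exactly those that admit a lossless finite-horizon S-procedure. Among compact LMI regions with nonempty interior, this leaves only the disks. For the others, some loss is unavoidable in any finite LMI description, but a dilation error $\varepsilon$ costs only a factor $O(\log^2(1/\varepsilon))$ in size. The optimal growth in $\varepsilon$ and the case of multiply connected regions remain open.

## Appendix A. Auxiliary Results and Technical Proofs

We use the theorem of Leech (2014) in the following form. Let $\mathcal G$ and $\mathcal E$ be bounded holomorphic matrix functions on $\mathbb D$ for which
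$$
\frac{\mathcal G(\zeta)^*\mathcal G(\eta)-\mathcal E(\zeta)^*\mathcal E(\eta)}{1-\bar\zeta\eta}
$$
is a positive semidefinite kernel. Then $\mathcal E=W\mathcal G$ for a holomorphic $W$ with $\|W\|\le1$ on $\mathbb D$.

We also fix real polynomials $p_N$ with $p_N(\overline{\mathbb D})\subset\Omega$ and $p_N\to f$ on $\mathbb D$. Sufficiently long Taylor polynomials of $f(r\zeta)$, with $r\uparrow1$, have these properties.

**Proof of Lemma 3.** (i)$\Rightarrow$(ii). Since $K$ and $\delta$ are real, the defining inequality also holds for complex signals. Take $z(t)=\sum_je^{s_j(t-T)}x_j$ with $\operatorname{Re}s_j>0$. Then $\delta z$ differs from $\sum_j\delta(s_j)e^{s_j(t-T)}x_j$ by a transient whose $L_2$-norm tends to zero as $T\to\infty$. Hence
$$
\sum_{j,l}\frac{x_j^*K[\delta(s_j),\delta(s_l)]x_l}{\bar s_j+s_l}\ge0 .
$$
Choose $\delta(s)=p_N\big(\frac{1-s}{1+s}\big)$ and let $N\to\infty$. With $\zeta_j=\frac{1-s_j}{1+s_j}$, the claim follows from
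$$
\frac1{\bar s_j+s_l}=\frac{(1+\bar\zeta_j)(1+\zeta_l)}{2(1-\bar\zeta_j\zeta_l)} .
$$

(ii)$\Rightarrow$(iii). Apply Leech's theorem to $G[f]$ and $E[f]$, and compose with $\varphi$.

(iii)$\Rightarrow$(i). By continuity, $K[v,v]\succeq0$ on $\mathbf V$, which settles the case of constant $\delta$. Let $\delta$ be nonconstant. Since $\mathbb C\setminus\mathbf V$ is connected, the Nyquist plot has winding number zero around each of its points. By the argument principle and the open mapping theorem, $\delta$ maps the open right half-plane into $\Omega$. Thus $W\circ\delta$ defines a causal contraction on $L_2$ that maps $G[\delta]z$ to $E[\delta]z$. By causality it is also a contraction on each interval $[0,T]$. ∎

**Proof of Lemma 4.** Every $\zeta\in\mathbb D$ is the value at $s=i$ of a stable real contraction, namely a constant or a multiple of a first-order all-pass. Composing with $p_N$ shows that the values $\delta(i)$ with $\delta\in\mathbf\Delta(\mathbf V)$ are dense in $\mathbf V$. Evaluation at $s=i$ therefore shows that $\gamma_{\mathbf V}$ is at least the infimum in (4) over holomorphic $C$. It is clearly at most the infimum over real polynomials.

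These two infima agree. Indeed, $v_r:=f(r\varphi(v))$ tends to $v$ uniformly on $\mathbf V$ as $r\uparrow1$. Replacing a bounded holomorphic $C(v)$ by $C(v_r)$ thus increases the cost by at most $o(1)$. The new function is continuous on $\mathbf V$, so it is a uniform limit of polynomials by Mergelyan's theorem. Averaging a polynomial $C(v)$ with $\overline{C(\bar v)}$ makes it real without increasing the cost.

By Lemma 3, the membership in (5) is equivalent to
$$
E[v]=\gamma W_1(v)+\sqrt\tau\,W_2(v)F[v]
$$
for a holomorphic contraction $(W_1\ W_2)$. In that case $C=\sqrt\tau\,W_2$ has cost at most $\gamma$. Conversely, if $C$ has cost less than $\gamma$, then $W_1=(E[\cdot]-CF[\cdot])/\gamma$ and $W_2=C/\sqrt\tau$ form a contraction for large $\tau$. ∎

**Proof of the description (6).** Write $A,B,C$ for the Kronecker products of $A_f,B_f,C_f$ with $I_k$. The pair $(A,B)$ is controllable, and $A$ is Schur stable because $f$ has no poles in $\overline{\mathbb D}$.

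Suppose that $Y\succeq0$ satisfies (6), and let $L\succeq0$ be its left-hand side. Set $h(\zeta):=(I-\zeta A)^{-1}B$ and $X(\zeta):=\binom{\zeta h(\zeta)}{I}$. Since $(A\ B)X=h$ and $\zeta Ch(\zeta)=f(\zeta)I$, we obtain
$$
\frac{K[f(\zeta),f(\eta)]}{1-\bar\zeta\eta}=\frac{X(\zeta)^*LX(\eta)}{1-\bar\zeta\eta}+h(\zeta)^*Yh(\eta).
$$
Both kernels on the right are positive semidefinite. Hence $K\in\mathbf K_k(\mathbf V)$ by Lemma 3.

Conversely, let $K\in\mathbf K_k(\mathbf V)$. Drive the system $x_{t+1}=Ax_t+Bu_t$, $w_t=Cx_t$ from rest at $t=-\infty$ by a square summable input $(u_t)_{t<0}$, and put
$$
\mathcal J(u):=\sum_{t<0}(\bullet)^*K\binom{u_t}{w_t}.
$$
This quadratic form is continuous. For $u_t=\zeta^{-1-t}c$ with $\zeta\in\mathbb D$, we have $w_t=f(\zeta)u_t$. Lemma 3(ii) states that $\mathcal J\ge0$ on the span of these inputs. The span is dense, so $\mathcal J\ge0$ everywhere.

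Following Willems (1972), consider the required supply, that is, the infimum of $\mathcal J(u)$ over all real inputs that reach $x_0=x$. This is the infimum of a nonnegative quadratic form over the fibers of a surjective linear map, so it equals $x^TYx$ for some $Y\succeq0$. Appending one input value $u$ gives
$$
(Ax+Bu)^TY(Ax+Bu)\le x^TYx+(\bullet)^TK\binom u{Cx},
$$
which is (6). ∎

**Proof of Lemma 6.** *The first cost.* For (7), the error $E-CF$ ranges over all bounded holomorphic rows $(e_1\ e_2)$ with $e_1(0)=0$ and $e_1(a)+e_2(a)=1$. Write $e_1=\varphi\tilde e_1$. Since $|\varphi|=1$ on $\partial\Omega$, the row $(\tilde e_1\ e_2)$ has the same supremum norm. Its only constraint is $\varphi(a)\tilde e_1(a)+e_2(a)=1$. The smallest norm is $(1+|\varphi(a)|^2)^{-1/2}$, attained by a constant row.

*The second cost.* Put $b(v):=|v-\lambda|^2$. For (8), the error is $(\sqrt t(v-\lambda)\ \ e)$, where $e$ is any bounded holomorphic function with $e(a)=1$. Its norm is at most $\gamma$ exactly if $|e|^2\le\gamma^2-tb$ holds $\mu_a$-almost everywhere on the boundary. This implies $\gamma\ge1$ and, by subharmonicity of $\log|e|$,
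$$
0\le\int\log(\gamma^2-tb)\,d\mu_a .
$$
For $\gamma\ge1$ the integral is continuous, strictly increasing and unbounded, and it is nonpositive at $\gamma=1$. At its unique zero, the outer function with $|e|^2=\gamma^2-tb$ and $e(a)>0$ satisfies $e(a)=1$. This proves (9).

*Algebraicity of $f$.* By (9), there is a nonzero polynomial $p$ with $p(a,\bar a,\varphi(a)\varphi(\bar a))=0$ on $\Omega$. By the identity theorem, this remains true if $\bar a$ is replaced by an independent variable $a'\in\Omega$. Fixing a generic $a'$ shows that $\varphi$ is algebraic. Hence so is its inverse $f$.

*Algebraicity of $U_{pq}$.* By (9) and the implicit function theorem, $\Gamma_\lambda$ extends real-analytically to all $a\in\Omega$ and small $|t|$, with $\Gamma_\lambda(a,0)=1$. Its polynomial equation persists by analyticity.

If an analytic function $u(a,t)$ is algebraic, then so is $u(a,0)$: remove all factors $t$ from its polynomial and set $t=0$. Applying this repeatedly to $(u(a,t)-u(a,0))/t$ shows that all Taylor coefficients of $\Gamma_\lambda$ at $t=0$ are algebraic in $a$. Now (9) reads
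$$
\log\Gamma_\lambda=\sum_{j\ge1}\frac1j\Big(\frac t{\Gamma_\lambda}\Big)^j\int|v-\lambda|^{2j}\,d\mu_a(v).
$$
Comparing powers of $t$ expresses each integral recursively as a polynomial in these Taylor coefficients. Thus each integral is algebraic in $a$. The monomials $\lambda^p\bar\lambda^q$ are linearly independent functions, so the polynomials $|v-\lambda|^{2j}$ with $\lambda\in\mathbb C$ span all $v^p\bar v^q$ with $p,q\le j$. Hence every $U_{pq}$ is algebraic. ∎

**Proof of Theorem 7.** Let $m$ be the degree of $f$ over the field $\mathbb C(\zeta)$. We must show that $m=1$. The function $g(\zeta):=f(1/\zeta)$ is holomorphic for $|\zeta|>1$, including $\infty$. It has the same degree $m$ and equals $\bar f$ on $\mathbb T$. In the following, $0\le p,q<m$.

*Step 1: An algebraic splitting.* Since $\Omega$ is simply connected, $U_{pq}=h_1+\bar h_2$ with holomorphic $h_1$ and $h_2$. Treating $a$ and $\bar a$ as independent variables, as in the previous proof, shows that $h_1$ and $h_2$ are algebraic. Hence
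$$
h^+_{pq}(\zeta):=h_1(f(\zeta)),\qquad h^-_{pq}(\zeta):=\overline{h_2(f(1/\bar\zeta))}
$$
are algebraic, and they are holomorphic inside and outside $\mathbb T$, respectively. These functions, as well as $f$ and $g$, continue analytically across $\mathbb T$ except at finitely many points. At all other points of $\mathbb T$, the boundary condition for $U_{pq}$ gives
$$
f^pg^q=h^+_{pq}+h^-_{pq}.\tag{A.1}
$$

*Step 2: There is no branching on $\mathbb T$.* Near an exceptional point $\zeta_0$, write $\zeta=\zeta_0e^{ix}$. All our functions have convergent Puiseux series in $x^{1/N}$ for a common $N$. We use $0<\arg x<\pi$ for $f$ and $h^+_{pq}$, and $-\pi<\arg x<0$ for $g$ and $h^-_{pq}$.

Let $\sigma$ be the automorphism $x^{1/N}\mapsto e^{-2\pi i/N}x^{1/N}$ of the field of these series. For $x>0$, relation (A.1) is an identity of series. For $x<0$, it gives the second identity
$$
f^p(\sigma g)^q=h^+_{pq}+\sigma h^-_{pq}.\tag{A.2}
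$$
Apply $\sum_{j=0}^{N-1}\sigma^j$ to (A.1) and (A.2). The right-hand sides become equal, so
$$
\sum_{j=0}^{N-1}(\sigma^jf)^p(\sigma^jg)^q=\sum_{j=0}^{N-1}(\sigma^jf)^p(\sigma^{j+1}g)^q .\tag{A.3}
$$
Since $\sigma$ fixes $\mathbb C(\zeta)$, the orbits of $f$ and $g$ have at most $m$ elements. Let $\ell_f$ be the Lagrange polynomial of degree less than $m$ that equals $1$ at $f$ and $0$ on the rest of its orbit, and define $\ell_g$ likewise. A linear combination of the identities (A.3) gives
$$
\sum_j\ell_f(\sigma^jf)\,\ell_g(\sigma^jg)=\sum_j\ell_f(\sigma^jf)\,\ell_g(\sigma^{j+1}g).
$$
The left-hand side is a positive integer. Thus some $j$ satisfies $\sigma^jf=f$ and $\sigma^{j+1}g=g$.

Because $g=\bar f$ for $x>0$, the series of $f$ and $g$ contain the same powers of $x$. Hence also $\sigma^jg=g$, and therefore $\sigma g=g$ and $\sigma f=f$. By (A.1) and (A.2), $\sigma$ then fixes $h^-_{pq}$ and $h^+_{pq}$ as well. All these functions are thus meromorphic at $\zeta_0$.

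Consequently, for some $\epsilon>0$, the functions $f$ and $h^+_{pq}$ are meromorphic on $D_+:=\{|\zeta|<1+\epsilon\}$. Likewise, $g$ and $h^-_{pq}$ are meromorphic on $D_-:=\{|\zeta|>1-\epsilon\}\cup\{\infty\}$.

*Step 3: A splitting on the branches.* Let $\Sigma$ be the finite set of singular points of all branches of these finitely many functions. Fix a base point in $\mathbb T\setminus\Sigma$, and let $\mathbb F$ be the field generated over $\mathbb C(\zeta)$ by the germs of all branches there. It is a finite Galois extension, and its group $\mathcal G$ is given by continuation along loops avoiding $\Sigma$.

Let $\mathcal G_\pm$ be the subgroups induced by loops in $D_\pm\setminus\Sigma$. Since $(D_+\cap D_-)\setminus\Sigma$ is connected, they generate $\mathcal G$ by van Kampen's theorem. By Step 2, $\mathcal G_+$ fixes $f$ and all $h^+_{pq}$, while $\mathcal G_-$ fixes $g$ and all $h^-_{pq}$.

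Let $O$ be the $\mathcal G$-orbit of the pair $o_0:=(f,g)$. For $o\in O$, let $\sum_{p,q<m}c_{pq}(o)X^pY^q$ be the unique polynomial over $\mathbb F$ that equals $1$ at $o$ and vanishes at the other $m^2-1$ pairs of conjugates of $f$ and $g$. By uniqueness, $c_{pq}(\rho o)=\rho\,c_{pq}(o)$ for $\rho\in\mathcal G$. With the normalized trace $\operatorname{tr}:=|\mathcal G|^{-1}\sum_{\rho\in\mathcal G}\rho$, define
$$
\alpha_\pm(o):=\operatorname{tr}\Big(\sum_{p,q<m}c_{pq}(o)\,h^\pm_{pq}\Big)\in\mathbb C(\zeta).
$$
Then $\alpha_+$ is $\mathcal G_+$-invariant and $\alpha_-$ is $\mathcal G_-$-invariant on $O$. By (A.1),
$$
\alpha_++\alpha_-=\mathbf 1_{\{o_0\}}.\tag{A.4}
$$

*Step 4: A divisibility argument.* In the additive group $\mathbb C(\zeta)/\mathbb Z$, relation (A.4) reads $\alpha_+=-\alpha_-$. The class of $\alpha_+$ is therefore invariant under both subgroups, hence constant on $O$. Subtract $\alpha_+(o_0)$ from $\alpha_+$ and add it to $\alpha_-$. Both functions are then integer-valued, and (A.4) and the invariances are preserved.

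For each of the $m$ conjugates $f'$ of $f$, let $\beta_\pm(f')$ be the sum of $\alpha_\pm$ over the pairs in $O$ with first entry $f'$. Then $\beta_\pm$ is $\mathcal G_\pm$-invariant and $\beta_++\beta_-=\mathbf 1_{\{f\}}$. Since $\mathcal G_+$ fixes $f$, the function $\beta_-=\mathbf 1_{\{f\}}-\beta_+$ is also $\mathcal G_+$-invariant. It is thus a constant integer, and $m$ divides $\sum_O\alpha_-$.

The same argument with the second entry, using that $\mathcal G_-$ fixes $g$, shows that $m$ divides $\sum_O\alpha_+$. By (A.4), these two sums add up to $1$. Hence $m=1$. ∎

For the remaining proofs, note that a Schur complement writes an LMI region as
$$
\mathbf V=\{x+iy:\ L_0+xL_1+yL_2\succeq0\}\tag{A.5}
$$
with Hermitian matrices $L_j$. Since $0$ is an interior point, $\ker L_0\subset\ker L_1\cap\ker L_2$. We may therefore assume that $L_0=I$.

**Proof of Corollary 8.** Disks are rational. Conversely, let $f$ be rational and put $g(\zeta)=f(1/\zeta)$. Then $x=(f+g)/2$ and $y=(f-g)/(2i)$ parametrize an irreducible real algebraic curve $\mathcal C$ containing $\partial\Omega$.

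The normalization of $\mathcal C$ is a Riemann sphere whose real points form one circle. The parametrization maps $\mathbb T$ continuously and injectively into this circle, and hence onto it. Thus all but finitely many real points of $\mathcal C$ lie on $\partial\Omega$.

We now use the real-zero property of LMI sets (cf. Helton and Vinnikov, 2007). The polynomial $\det(I+xL_1+yL_2)$ vanishes on $\partial\Omega$, and therefore on $\mathcal C$. It is nonzero at $0$ and has only real zeros on each real line through $0$. A generic such line thus meets $\mathcal C$ in $\deg\mathcal C$ distinct points, all of which lie on $\partial\Omega$. Convexity gives $\deg\mathcal C=2$.

Finally, $f$ and $g$ have no common pole. Hence the points of $\mathcal C$ at infinity satisfy $x^2+y^2=0$, and the conic $\mathcal C$ is a circle.

The second assertion follows from Theorem 5, because $\mathbf K_k^-$ and $\mathbf K_k^+$ are semialgebraic. ∎

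**Proof of Theorem 10.** (a) All constants in this part depend only on $\mathbf V$.

*A Cauchy representation.* By (A.5), the boundary has the polar equation
$$
|v|=1/\lambda_{\max}(-\cos\theta\,L_1-\sin\theta\,L_2).
$$
By Rellich's theorem, the eigenvalues can be chosen analytic in $\theta\in\mathbb R$. Thus $\partial\Omega$ is a finite union of closed arcs, each contained in a larger open regular analytic arc. Let $J_j\subset\mathbb T$ be their preimages under $f$.

By Schwarz reflection and the continuity of $f$, there is some $r_0>1$ such that $f|_{J_j}$ extends continuously to $\{1\le|\zeta|\le r_0,\ \zeta/|\zeta|\in J_j\}$ and holomorphically to its interior. Moving the contour in Cauchy's formula across these sectors gives
$$
f(\zeta)=\int_\Lambda\frac{\chi(\eta)}{\eta-\zeta}\,d\eta\qquad(|\zeta|<1).
$$
Here $\chi$ is bounded, and $\Lambda$ consists of the circle $|\eta|=r_0$ and finitely many radial segments from $\mathbb T$ to this circle.

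*Rational approximation.* Let $\kappa>0$ be small and $|\zeta|\le1-\kappa$. Cut the segments at the radii $1+2^l\kappa$, $l\ge0$, into $O(\log(1/\kappa))$ pieces. On a piece with midpoint $\eta_0$, we have $|\eta-\eta_0|\le|\zeta-\eta_0|/3$. Expand the Cauchy kernel in powers of $(\eta-\eta_0)/(\zeta-\eta_0)$ and keep $N$ terms. This approximates the contribution of the piece by a rational function of degree at most $N$, with error $O(3^{-N})$. A Taylor polynomial of degree $N$ approximates the contribution of the circle with error $O(r_0^{-N})$.

A suitable $N=O(\log(1/\kappa))$ therefore yields a rational function $f_\kappa$ of degree $O(\log^2(1/\kappa))$ with
$$
|f_\kappa-f|\le\kappa^2\qquad\text{on }|\zeta|\le1-\kappa .
$$
Averaging $f_\kappa(\zeta)$ with $\overline{f_\kappa(\bar\zeta)}$ makes it real and at most doubles its degree.

*Injectivity and inclusion.* We use two classical properties of conformal maps onto bounded convex domains: $|f'|\ge f'(0)/4$, and $f$ is Hölder continuous on $\overline{\mathbb D}$ with some exponent $\vartheta\in(0,1]$ (see Pommerenke, 1992). The first property and convexity give
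$$
|f(\zeta)-f(\eta)|\ge\tfrac14f'(0)\,|\zeta-\eta| .
$$
Cauchy's estimate gives $|f_\kappa'-f'|\le\kappa$ on $|\zeta|\le1-2\kappa$. For small $\kappa$, the function $\hat f(\zeta):=f_\kappa((1-2\kappa)\zeta)$ is therefore injective on $\overline{\mathbb D}$. By the second property, $|\hat f-f|=O(\kappa^\vartheta)$ there.

Take $\kappa$ to be a sufficiently small constant multiple of $\varepsilon^{1/\vartheta}$. Then $\hat f(\mathbb T)$ lies in $(1+\varepsilon/4)\mathbf V$ and misses $(1-\varepsilon/4)\mathbf V$, while $\hat f(0)$ belongs to the latter set. Hence
$$
\mathbf V\ \subset\ \mathbf V_\varepsilon:=(1-\varepsilon/4)^{-1}\hat f(\overline{\mathbb D})\ \subset\ (1+\varepsilon)\mathbf V .
$$
The region $\mathbf V_\varepsilon$ is rational of degree $n=O(\log^2(1/\varepsilon))$. The set $\mathbf L_\varepsilon:=\mathbf K_k(\mathbf V_\varepsilon)$ satisfies (11), and Theorem 5 gives it a representation of size $(2n+1)k$.

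(b) Suppose that the sizes are bounded along a sequence $\varepsilon_j\to0$. After removing redundant auxiliary variables, their number is bounded too. Let $\gamma^{(j)}$ be defined by (5) with $\mathbf L_{\varepsilon_j}$ in place of $\mathbf K_k(\mathbf V)$. By (11),
$$
\gamma_{\mathbf V}\le\gamma^{(j)}\le\gamma_{(1+\varepsilon_j)\mathbf V}.
$$
Using polynomial $C$ in (4) shows that $\gamma^{(j)}\to\gamma_{\mathbf V}$ pointwise.

Restrict $\gamma^{(j)}$ to the real form of family (7), or its square to that of family (8) with fixed $\lambda$. Treating the LMI coefficients as parameters, the graphs of these functions are fibers of a single semialgebraic set. Each graph has empty interior. It therefore lies in the zero set of the product of those defining polynomials that do not vanish identically for its parameter value. The degree of this nonzero product is bounded independently of $j$.

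Normalize the coefficient vectors of these products and pass to a convergent subsequence. The limit is a nonzero polynomial that vanishes on the graph of $\gamma_1$ or of $\Gamma_\lambda$, respectively. By Lemma 6 and Theorem 7, $\mathbf V$ is rational. By Theorem 5 and Corollary 8 it is a disk, contrary to the assumption. ∎
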